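\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\one}{\bm{1}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\Orb}{\mathcal{O}}
\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\tr}{tr}
\begin{document}
\begin{center}
  \Large
  \textbf{Optimal designs with few distinct items for two-level main
  effects models on a restricted design region}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
  We ask how many distinct settings a $D$-optimal main effects design
  for $K$ two-level factors needs, when the number of high levels must
  lie between $L$ and $U$. The known optimal designs typically have
  exponentially many settings, and Carath\'eodory's theorem gives about
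  $K^2/2$. We show that the optimum is attained exactly with
  $K(\log K)^{O(1)}$ settings whenever $B=\min(U,K-L)$ is proportional
  to $K$, however narrow the margins are. For $2\le B\le K^{1/20}$ the
  minimal number is asymptotic to $K^2/(B(B-1))$. We also obtain
  balanced incomplete block designs with $v(\log v)^{O(1)}$ distinct
  blocks for every number $v$ of treatments and every block size
  $k\le v/2$ proportional to $v$.
\end{abstract}

\section{Introduction}
In rule-based testing an item is generated by switching each of $K$
rules on or off, and the effects of the rules are estimated in a
calibration experiment. To exclude items that are very easy or very
hard, the number of active rules is confined to an interval $[L,U]$.
\citet{FHS} determined $D$-optimal approximate designs for the main
effects model under this restriction. For narrow margins their design
uses every item with exactly $L$ or exactly $U$ active rules, and its
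weights may be irrational.

Presenting an item once more is cheap, whereas each new item has to be
produced and checked. It is therefore natural to ask how many
\emph{distinct} items an optimal design needs. The model has $K+1$
parameters, but the design just described has
$\binom KL+\binom KU$ items. Orthogonal arrays cannot be used to reduce
this number, since a region with narrow margins contains none.

Let $B=\min(U,K-L)$. We answer the question up to a power of $\log K$
when $B$ is proportional to $K$, and up to a factor $1+o(1)$ when $B$
is at most a small power of $K$. No divisibility conditions are imposed,
and no efficiency is given up.

Section~\ref{sec:examples} presents two examples.
Section~\ref{sec:model} fixes the model, and
Section~\ref{sec:structure} describes how a design can be changed
without changing its information matrix. The results are stated in
Section~\ref{sec:results}. The appendices contain the proofs and a table.

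The closest earlier work concerns balanced incomplete block designs
(BIBDs) with repeated blocks. \citet{Wynn} showed that $v(v-1)/2$
distinct blocks always suffice for $v$ treatments, and \citet{FH} and
\citet{HL} developed methods for reducing the support. Fisher's
inequality gives the lower bound $v$, and finite geometries, difference
sets and Hadamard matrices attain this order for special parameters.
The theorem of \citet{Wilson} concerns a fixed block size. \citet{KLP}
obtain simple designs for every block size with $v^{c}$ blocks, where
$c$ is an unspecified constant. We know of no earlier subquadratic
bound that holds for all $v$ and all block sizes proportional to $v$.
Weighted designs with exactly $K+1$ points on two orbits are studied as
tight relative $2$-designs by \citet{BBB}. If a relative error
$\varepsilon$ in the information matrix is accepted, then
$O(K/\varepsilon^2)$ points suffice by \citet{BSS}, but this gives no
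bound for the optimum itself.

\section{Item Pools and Block Designs}
\label{sec:examples}
The main example of \citet{FHS} has six rules, of which two to four may
be active. Their optimal design consists of $30$ different items, each
used once. Table~\ref{tab:18} gives a design with the same number of
observations and the same information, but only $18$ different items.
This is the minimum. The items with two active rules do not form a
BIBD here, and neither do those with four. The two imbalances cancel,
and such cancellation will also be needed in general.

As a second example let $L=U-1$. Add a fictitious rule which is active
exactly when only $U-1$ of the others are. Every item then becomes a
block of size $U$ on $K+1$ treatments, and our question turns into the
support size problem for BIBDs. In particular, for $K=q^2+q$ and
$U=q+1$, deciding whether $K+1$ items suffice means deciding whether a
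projective plane of order $q$ exists. For this reason we aim at the
order of magnitude rather than an exact formula. Both examples are
verified in Proposition~\ref{prop:examples}.

\section{Model, Information and Support Size}
\label{sec:model}
An item is a vector $\bm z\in\{0,1\}^K$, where $z_j=1$ means that rule
$j$ is active. The orbit $\Orb_k$ consists of the items with $k$ active
rules, and the design region is $\mathcal X=\bigcup_{k=L}^U\Orb_k$,
where $0\le L<U\le K$. The regression function is
$\bm f=(1,\bm x^\top)^\top$ with $\bm x=2\bm z-\one$. A design $\xi$ is
a probability distribution on $\mathcal X$. It is $D$-optimal if it
maximises the determinant of $\mathbf M(\xi)=\E_\xi(\bm f\bm f^\top)$.

The matrix $\mathbf M(\xi)$ and the second moment matrix
$\E_\xi(\bm z\bm z^\top)$ determine each other, because the diagonal of
the latter is the mean of $\bm z$. We write $\C(\xi)$ for the
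covariance matrix of $\bm z$, and call two designs \emph{equivalent} if
they have the same information matrix. By strict concavity of
$\log\det$, all $D$-optimal designs are equivalent.

Let $\bar\xi_k$ be the uniform design on $\Orb_k$, and put
$p_k=k(K-k)$. We use the following results of
\citet[Section~5]{FHS}, for $K\ge2$. If $(K-2L)(2U-K)<K$, the margins
are called \emph{narrow}. Then
$\bar\xi^*=w_L\bar\xi_L+w_U\bar\xi_U$ is $D$-optimal, where the weights
maximise
\begin{equation}
  \label{eq:det}
  w_Lw_U(w_Lp_L+w_Up_U)^{K-1}\qquad\text{subject to } w_L+w_U=1\,.
\end{equation}
Otherwise the margins are \emph{wide}. Then a mixture of at most three
designs $\bar\xi_k$ has the identity as information matrix, and is
optimal even on the unrestricted region. If $(K-2L)(2U-K)=K$, this
mixture uses only $\bar\xi_L$ and $\bar\xi_U$.

Denote by $n^*(K,L,U)$ the smallest number of support points of a
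$D$-optimal design. Exchanging active and inactive rules changes
neither $n^*$ nor $B=\min(U,K-L)$. Hence we may assume $L+U\le K$, so
that $B=U$. The optimal information matrix is regular, and for
$U\ge2$ any two rules are jointly active with positive probability.
This gives
\begin{equation}
  \label{eq:lower}
  n^*(K,L,U)\ge K+1
  \qquad\text{and}\qquad
  n^*(K,L,U)\ge\frac{K(K-1)}{B(B-1)}\quad\text{if } B\ge2\,.
\end{equation}
From now on logarithms are to base $2$.

\section{Structure of the Moment Matrices}
\label{sec:structure}
We say that a design has $T$ \emph{clusters} if the rules can be
divided into $T$ classes such that every support point is constant on
each class. The following form of Carath\'eodory's theorem is standard.

\begin{lemma}
  \label{lem:cara}
  If the second moment matrices of some designs lie in a linear space
  of dimension $D$, then every mixture of them is equivalent to a
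  mixture of at most $D+1$ of them. In particular, a design with $T$
  clusters is equivalent to a design on at most $T^2+1$ of its support
  points.
\end{lemma}

The design $\bar\xi_k$ has mean $(k/K)\one$ and covariance matrix
\begin{equation*}
  \C(\bar\xi_k)=\frac{p_k}{K(K-1)}
  \Bigl(\mathbf I-\frac1K\one\one^\top\Bigr)\,.
\end{equation*}
For narrow margins put $\omega=w_L/w_U$. Suppose that $\xi_L$ and
$\xi_U$ are designs on $\Orb_L$ and $\Orb_U$ with means $(L/K)\one$ and
$(U/K)\one$. Then $w_L\xi_L+w_U\xi_U$ is $D$-optimal if and only if
\begin{equation}
  \label{eq:comp}
  \C(\xi_U)=\C(\bar\xi_U)+\omega\bigl(\C(\bar\xi_L)-\C(\xi_L)\bigr)\,.
\end{equation}

We will take for $\xi_L$ a \emph{group design}. The rules are divided
into groups with more than $L$ elements, a group $G$ is selected with
probability $|G|/K$, and $L$ of its rules are activated uniformly at
random. This design has mean $(L/K)\one$. Its second moment matrix has
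non-negative entries and row sums $L^2/K$, so the eigenvalues of
$\C(\xi_L)$ lie in $[0,L^2/K]$. The next lemma limits the effect of
this imbalance in~\eqref{eq:comp}.

\begin{lemma}
  \label{lem:omega}
  Let $K\ge4$ and $L+U\le K$, and let the margins be narrow. Then
  $U\le 3K/4$ and $\omega(p_U-p_L)\le 2p_U/K$.
\end{lemma}

\section{$D$-optimal Designs with Small Support}
\label{sec:results}
We begin with a single orbit.

\begin{theorem}
  \label{thm:orbit}
  There is an absolute constant $c$ such that, for all
  $1\le k\le K/2$, the design $\bar\xi_k$ is equivalent to a design on
  $\Orb_k$ with at most $K\bigl((K/k)\log K\bigr)^c$ support points.
\end{theorem}

On a given support, equivalence to $\bar\xi_k$ is a system of linear
equations with rational coefficients. It has a non-negative rational
solution as soon as it has a non-negative real one. Clearing
denominators gives a block design.

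\begin{corollary}
  \label{cor:bibd}
  For all $2\le k\le v/2$ there is a BIBD with $v$ treatments, block
  size $k$ and at most $v\bigl((v/k)\log v\bigr)^c$ distinct blocks.
\end{corollary}

Applying Theorem~\ref{thm:orbit} to each boundary orbit is not enough
for the restricted region. For $L=2$ and $U=K/4$, say, any design on
$\Orb_L$ equivalent to $\bar\xi_L$ already needs $\binom K2$ items.
With the help of~\eqref{eq:comp} this cost can be avoided, and only the
more central of the two bounds matters.

\begin{theorem}
  \label{thm:main}
  There is an absolute constant $c$ such that, for all $K\ge4$ and all
  $0\le L<U\le K$,
  \begin{equation*}
    K+1\le n^*(K,L,U)\le K\Bigl(\frac KB\log K\Bigr)^c\,.
  \end{equation*}
\end{theorem}

\begin{corollary}
  If $B/K$ is bounded away from zero, then
  $n^*(K,L,U)\le K(\log K)^{O(1)}$. If $B=K^{1-o(1)}$, then
  $n^*(K,L,U)=K^{1+o(1)}$.
\end{corollary}

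For the proof the rules are identified with points of finite vector
spaces. Whole cosets of a decreasing chain of subspaces are activated,
and the smaller cosets serve to reach the exact number of active rules.
This produces designs with few clusters. The chains are arranged to
share most of their members, so that all second moment matrices lie in
a space of nearly linear dimension, and Lemma~\ref{lem:cara} is then
applied twice.

When only few rules may be active, or only few inactive, the second
bound in~\eqref{eq:lower} is asymptotically exact.

\begin{theorem}
  \label{thm:sparse}
  Uniformly over all $L<U$ with $2\le B\le K^{1/20}$,
  \begin{equation*}
    n^*(K,L,U)=\bigl(1+O(K^{-1/10})\bigr)\frac{K(K-1)}{B(B-1)}\,.
  \end{equation*}
\end{theorem}

Finally we record the examples of Section~\ref{sec:examples}.

\begin{proposition}
  \label{prop:examples}
  (a) $n^*(6,2,4)=18$.

  (b) For $2\le U<K$, the number $n^*(K,U-1,U)$ is the smallest number
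  of distinct blocks in a BIBD with $K+1$ treatments and block size
  $U$. It equals $K+1$ if and only if a symmetric BIBD with these
  parameters exists.
\end{proposition}

\section{Concluding Remarks}
The matrix $\mathbf M(\bar\xi_k)$ is a quadratic function of $k$. Hence
every permutation invariant design is equivalent to a mixture of at
most three of its orbit designs. If $\delta K\le L<U\le(1-\delta)K$ for
a fixed $\delta>0$, Theorem~\ref{thm:orbit} therefore gives optimal
designs with $K(\log K)^{O(1)}$ items for every concave, permutation
invariant criterion, including the $A$- and $E$-criteria.

We have counted distinct items and not observations. When $w_L$ is
irrational, no exact design attains the optimum. The exponent $c$
produced by our proof is large, so Theorem~\ref{thm:main} improves on
the quadratic bound only for very large $K$.

Two questions remain open. We do not know whether the logarithmic factor
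can be removed, and we have not determined the order of $n^*$ for
$B=K^\gamma$ with $1/20<\gamma<1$. It is natural to conjecture that the
larger of the bounds in~\eqref{eq:lower} is always correct up to a
factor $K^{o(1)}$.

\section*{Appendix A: Proofs}
\begin{proof}[Proof of Lemma~\ref{lem:omega}]
  We have $2U-K\le K-2L$. Narrow margins therefore force
  $2U-K<\sqrt K\le K/2$. Moreover $p_L\le p_U$ and $p_U>0$. At the
  maximum of~\eqref{eq:det},
  \begin{equation}
    \label{eq:stat}
    \frac1{w_L}-\frac1{w_U}
    =\frac{(K-1)(p_U-p_L)}{w_Lp_L+w_Up_U}\,.
  \end{equation}
  The right-hand side is at least $(K-1)(1-p_L/p_U)\ge0$. Thus
  $w_U\ge1/2$, and
  $1/\omega\ge1+\frac12(K-1)(1-p_L/p_U)\ge\frac K2(1-p_L/p_U)$.
\end{proof}

Theorems~\ref{thm:orbit} and~\ref{thm:main} rest on three auxiliary
results. In these, $0<\delta\le1/2$, and $Q$ is the smallest power of
two with
\begin{equation}
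  \label{eq:Q}
  Q\ge100\,\delta^{-2}\log K\,.
\end{equation}

First consider $N=Q^n\le K$ rules, $n\ge3$, identified with the points
of $\mathbb F_Q^n$. Note that $n\le\log K$ and $(1+1/Q)^n\le2$. For a
subspace $V\subseteq\mathbb F_Q^n$, let $\mathbf P_V$ be the orthogonal
projection of $\mathbb R^N$ onto the vectors that are constant on the
cosets of $V^\perp$. The letter $\eta$ always denotes a one-dimensional
subspace, and $\mathbf E_\eta=\mathbf P_\eta-\mathbf P_{\{0\}}$.
Expansion in additive characters shows that the $\mathbf E_\eta$ are
mutually orthogonal projections, and that
\begin{equation}
  \label{eq:bose}
  \mathbf P_V=\mathbf P_{\{0\}}+\sum_{\eta\subseteq V}\mathbf E_\eta\,.
\end{equation}
This is the decomposition of a symmetrical factorial into pencils due
to \citet{Bose}.

We build a forest whose nodes are labelled by subspaces. It has $Q^2$
roots, each labelled $\mathbb F_Q^n$. At a node with label $V$ of
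dimension $i\ge2$ we select a subspace of $V$ of dimension $i-2$, called
the \emph{axis}. The children of the node are labelled by the $Q+1$
hyperplanes of $V$ that contain the axis. Different nodes may have the
same label. There are $Q^2(Q+1)^{n-i}\le2Q^{n-i+2}$ nodes of dimension
$i$.

\begin{lemma}
  \label{lem:forest}
  The axes can be selected so that, for each $i=1,\dots,n$, every
  $\eta$ is contained in the labels of at least $Q^2$ and at most
  $2Q^2$ nodes of dimension $i$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:forest}]
  Starting from the roots, select each axis uniformly at random, and
  independently given the labels. Fix $\eta$. A node containing $\eta$
  has exactly one child containing $\eta$, unless $\eta$ lies in its
  axis, in which case it has $Q+1$. Call the latter event a \emph{hit}.
  Its conditional probability is $(Q^{i-2}-1)/(Q^i-1)\le Q^{-2}$. The
  number of nodes containing $\eta$ thus starts at $Q^2$ and grows by
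  $Q$ with each hit.

  Examine these nodes one by one, in order of decreasing dimension. If
  their number ever exceeds $2Q^2$ in one dimension, then $Q$ hits occur
  among the first $2nQ^2$ nodes examined. This has probability at most
  \begin{equation*}
    \binom{2nQ^2}{Q}Q^{-2Q}\le\Bigl(\frac{2en}{Q}\Bigr)^Q
    \le2^{-Q}<\frac1N\,.
  \end{equation*}
  As there are fewer than $N$ subspaces $\eta$, a suitable selection
  exists.
\end{proof}

\begin{lemma}
  \label{lem:stratum}
  There is a linear space $\mathcal S$ of $N\times N$ matrices, of
  dimension at most $NQ^7$, with the following property. Let $k$ be an
  integer with $\rho=k/N\in[\delta/2,1-\delta/2]$, and let
  $\C=\sum_\eta\gamma_\eta\mathbf E_\eta$ satisfy
  \begin{equation*}
    \tr\C=N\rho(1-\rho)\qquad\text{and}\qquad
    \max_\eta\gamma_\eta\le2\min_\eta\gamma_\eta\,.
  \end{equation*}
  Then $\C$ is the covariance matrix of a mixture of designs, each of
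  which activates exactly $k$ of the $N$ rules, has mean $\rho\one$, has
  at most $Q^3$ clusters and has its covariance matrix in $\mathcal S$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:stratum}]
  Fix a forest as in Lemma~\ref{lem:forest}. A leaf and its ancestors
  give a chain $\{0\}=V_0\subset V_1\subset\dots\subset V_n$ with
  $\dim V_i=i$. Call the $Q^i$ cosets of $V_i^\perp$ the
  \emph{$i$-cells} of this leaf.

  Let $\mathcal S$ be spanned, over all leaves and all $i\ge1$, by the
  matrices $\one_H\one_{H'}^\top$, where $H$ and $H'$ are $i$-cells
  inside a common $\max(i-2,0)$-cell. For $i\ge3$ the node of dimension
  $i-2$ determines both $V_{i-2}$ and $V_i$. So there are at most
  $2Q^{n-i+4}Q^{i+2}=2NQ^6$ such matrices. For $i\le2$ there are at most
  $2Q^{n-i+2}Q^{2i}\le2NQ^4$. Hence
  $\dim\mathcal S\le2nNQ^6\le NQ^7$.

  \emph{The component designs.} Fix a leaf, and an ordering of the rules
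  in which each of its cells is an interval. Let
  $r=\lceil2n/\delta\rceil$, so that $r/Q\le3\delta/100$. Let $A_0$ be
  the set of all rules, and for $1\le i<n$ let $A_i$ be the union of the
  first $r$ of the $i$-cells. These sets decrease. We draw an item by
  successive unbiased rounding, in the manner of the splitting method of
  \citet{DT}.

  Before step $i$ the rules outside $A_{i-1}$ have been decided, and
  $\rho_{i-1}|A_{i-1}|$ rules remain to be activated, where
  $\rho_0=\rho$. For $i<n$, let $A_{i-1}\setminus A_i$ consist of $s_i$
  of the $i$-cells. Round $\rho_{i-1}s_i$ randomly and without bias to a
  neighbouring integer $J_i$. Activate $J_i$ of these cells, chosen
  uniformly at random, and leave the others inactive. Then
  \begin{equation*}
    \rho_i=\rho_{i-1}+(\rho_{i-1}s_i-J_i)/r\,.
  \end{equation*}
  Thus $(\rho_i)$ is a martingale with
  $|\rho_i-\rho|\le n/r\le\delta/2$, and all steps are feasible. In step
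  $n$ activate the remaining number of rules uniformly at random in
  $A_{n-1}$. The resulting design activates exactly $k$ rules and has at
  most $nrQ\le Q^3$ clusters.

  For $i<n$ let $\bm\zeta_i$ equal $\bm z$ outside $A_i$ and $\rho_i$ on
  $A_i$, and let $\bm\zeta_n=\bm z$. This is a martingale starting at
  $\rho\one$. So the design has mean $\rho\one$ and covariance matrix
  $\sum_i\E(\bm u_i\bm u_i^\top)$, where
  $\bm u_i=\bm\zeta_i-\bm\zeta_{i-1}$. The vector $\bm u_i$ is constant
  on $i$-cells and vanishes outside $A_{i-1}$, which lies in one
  $\max(i-2,0)$-cell. The covariance matrix therefore belongs to
  $\mathcal S$.

  \emph{Averaging for one leaf.} Average these designs over all
  orderings in which the cells are intervals. The covariance of two
  rules then depends only on the largest $i$ for which they share an
  $i$-cell. Since the number of active rules is fixed, the covariance
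  matrix has the form
  \begin{equation}
    \label{eq:leaf}
    \sum_{i=1}^n\lambda_i(\mathbf P_{V_i}-\mathbf P_{V_{i-1}})\,,
  \end{equation}
  with $\lambda_i\ge0$ independent of the leaf. Its trace is
  \begin{equation*}
    (Q-1)\sum_{i\ge1}\lambda_iQ^{i-1}=N\rho(1-\rho)\ge\delta N/4\,.
  \end{equation*}
  Every item is constant on all but $r$ of the $1$-cells, whence
  \begin{equation*}
    (Q-1)\sum_{i\ge2}\lambda_iQ^{i-1}
    =\E\|\bm z-\mathbf P_{V_1}\bm z\|^2
    \le\frac{rN}{4Q}\le\frac{3\delta N}{400}\,.
  \end{equation*}
  It follows that $\lambda_1>0$ and
  $\sum_{i\ge2}\lambda_iQ^{i-1}\le\lambda_1/16$.

  \emph{Weighting the leaves.} Distribute a weight $y_\eta$ equally over
  the leaves labelled $\eta$, of which there are at least $Q^2$.
  By~\eqref{eq:bose}, the weighted sum of the matrices~\eqref{eq:leaf}
  is
  \begin{equation*}
    \sum_\eta\Bigl(\lambda_1y_\eta+\sum_{\eta'}b_{\eta\eta'}y_{\eta'}
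    \Bigr)\mathbf E_\eta\,,
  \end{equation*}
  where the coefficients $b_{\eta\eta'}\ge0$ collect the terms with
  $i\ge2$. At most $2Q^2(Q+1)^{i-1}\le4Q^{i+1}$ leaves have
  $\eta\subseteq V_i$. Hence
  \begin{equation*}
    \sum_{\eta'}b_{\eta\eta'}\le4\sum_{i\ge2}\lambda_iQ^{i-1}
    \le\lambda_1/4\,.
  \end{equation*}
  By diagonal dominance, the equations
  $\lambda_1y_\eta+\sum_{\eta'}b_{\eta\eta'}y_{\eta'}=\gamma_\eta$ have
  a solution with
  $\lambda_1\max|y_\eta|\le\frac43\max\gamma_\eta$. Substituting back
  gives
  $\lambda_1y_\eta\ge\min\gamma_{\eta'}-\frac13\max\gamma_{\eta'}>0$.
  Comparison of traces shows $\sum y_\eta=1$. As all components have the
  same mean, their mixture has covariance matrix $\C$.
\end{proof}

The third auxiliary result removes the restriction to powers of $Q$.

\begin{lemma}
  \label{lem:groups}
  Let $g$ be a power of $Q$ with $Q^3\le g\le K/2$. Divide the $K$ rules
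  into regular groups of size $g$ and one last group with size in
  $[g,2g)$. Let $k$ be an integer with
  $\rho=k/K\in[\delta,1-\delta]$, and let $\C$ be a symmetric matrix
  such that
  \begin{enumerate}
  \item[(i)] $\C\one=\bm0$, and all diagonal entries equal
    $\rho(1-\rho)$;
  \item[(ii)] $\C$ is invariant under permutations within groups and
    under permutations of the regular groups;
  \item[(iii)] the largest eigenvalue of $\C$ on $\one^\perp$ is at most
    twice the smallest.
  \end{enumerate}
  Then some design on $\Orb_k$ with at most $KQ^{17}$ support points has
  mean $\rho\one$ and covariance matrix $\C$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:groups}]
  The eigenvalues on $\one^\perp$ have average
  $K\rho(1-\rho)/(K-1)\in[\delta/2,1/2]$. So all of them lie in
  $[\delta/4,1]$.

  \emph{Strata.} Expand the number of regular groups in base $Q$, and
  collect these groups accordingly into strata whose sizes are powers of
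  $Q$. Write the size of the last group as $N_0+jQ^3$ with
  $Q^3\le N_0<2Q^3$. Split this group into a stratum $\Omega_0$ of size
  $N_0$ and, by expanding $j$, strata whose sizes are powers of $Q$. We
  obtain strata $\Omega_0,\dots,\Omega_t$ with indicator vectors
  $\one_s$ and sizes $N_s\ge Q^3$, where
  \begin{equation*}
    1\le t\le2Q\log K\le\delta^2Q^2/50\,.
  \end{equation*}

  The permutations in (ii) act transitively on each stratum while fixing
  all others. Therefore $\C=\C_*+\sum_{s=0}^t\C_s$, where $\C_*$ is
  constant on each $\Omega_s\times\Omega_{s'}$, and $\C_s$ is supported
  on $\Omega_s\times\Omega_s$ with $\C_s\one=\bm0$.

  For $s\ge1$ identify $\Omega_s$ with a vector space over
  $\mathbb F_Q$, in such a way that the regular groups in it, if any,
  are the cosets of a subspace. By (ii) and~\eqref{eq:bose}, $\C_s$ has
  the form $\sum\gamma_\eta\mathbf E_\eta$. Its coefficients are
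  eigenvalues of $\C$ on $\one^\perp$, so they differ by at most a
  factor two. The matrix $\C_0$ is a multiple of the centring matrix of
  $\Omega_0$.

  \emph{Numbers of active rules.} Let
  $\bm\Sigma=(\one_s^\top\C\one_{s'})_{1\le s,s'\le t}$. For
  $\bm v\in\mathbb R^t$, with $v_0=0$,
  \begin{equation*}
    \bm v^\top\bm\Sigma\bm v
    \ge\frac\delta4\min_{a\in\mathbb R}\sum_{s=0}^tN_s(v_s-a)^2
    \ge\frac{\delta Q^3}{4(t+1)}\|\bm v\|^2\ge\frac14\|\bm v\|^2\,.
  \end{equation*}
  Let $\bm Y$ be a uniformly chosen column of
  $\sqrt t\,(\bm\Sigma-\mathbf I/4)^{1/2}$, multiplied by an independent
  random sign. Then $\bm Y$ has mean zero and covariance matrix
  $\bm\Sigma-\mathbf I/4$, and
  $(\bm v^\top\bm Y)^2\le t\,\bm v^\top\bm\Sigma\bm v$ for all $\bm v$.
  In particular $|Y_s|\le\sqrt{tN_s}$. Since
  $\one^\top\bm\Sigma\one=\one_0^\top\C\one_0$, also
  $|\sum_sY_s|\le\sqrt{tN_0}$.

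  Now round the numbers $\rho N_s+Y_s$ to integers $k_s$, independently
  given $\bm Y$. A number $m+\theta$ with $m\in\mathbb Z$ and
  $|\theta|\le1/2$ is rounded to $m-1$, $m$ or $m+1$ with probabilities
  \begin{equation*}
    \tfrac12\bigl(\tfrac12-\theta\bigr)^2,\qquad
    \tfrac34-\theta^2,\qquad
    \tfrac12\bigl(\tfrac12+\theta\bigr)^2\,.
  \end{equation*}
  This rounding is unbiased and has variance exactly $1/4$. Put
  $k_0=k-\sum_{s\ge1}k_s$. Then for all $0\le s,s'\le t$,
  \begin{equation}
    \label{eq:counts}
    \E k_s=\rho N_s\,,\qquad
    \mathrm{Cov}(k_s,k_{s'})=\one_s^\top\C\one_{s'}\,,
  \end{equation}
  and $|k_s-\rho N_s|\le\sqrt{tN_s}+2t\le\delta N_s/2$.

  \emph{The design.} Given these numbers, activate $k_s$ rules in
  $\Omega_s$, independently for different $s$, with constant mean and
  with covariance matrix
  \begin{equation*}
    \frac{k_s(N_s-k_s)}{N_s\tr\C_s}\,\C_s\,.
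  \end{equation*}
  For $s\ge1$ this is possible by Lemma~\ref{lem:stratum}. For $s=0$
  choose the rules uniformly at random. By~\eqref{eq:counts}, the
  conditional mean of the item has expectation $\rho\one$ and covariance
  matrix $\C_*$. Moreover,
  \begin{equation*}
    \E\,\frac{k_s(N_s-k_s)}{N_s}
    =N_s\rho(1-\rho)-\frac{\one_s^\top\C\one_s}{N_s}=\tr\C_s\,.
  \end{equation*}
  So we have a design on $\Orb_k$ with mean $\rho\one$ and covariance
  matrix $\C$.

  \emph{Reducing the support.} Condition on $k_0,\dots,k_t$ and on the
  mixture component from Lemma~\ref{lem:stratum} used in each stratum.
  Every conditional design has at most $(t+2)Q^3\le Q^5/2$ clusters. Its
  second moment matrix lies in the span of the matrices
  $\one_s\one_{s'}^\top$, the identity on $\Omega_0$, and the spaces
  $\mathcal S$ of the other strata. These spaces do not depend on the
  $k_s$, and the span has dimension at most
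  \begin{equation*}
    (t+1)^2+1+(K-N_0)Q^7<KQ^7\,.
  \end{equation*}
  By Lemma~\ref{lem:cara} we need at most $KQ^7$ conditional designs,
  and at most $Q^{10}$ support points for each of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orbit}]
  Take $\delta=k/K$ in~\eqref{eq:Q}. If $K<2Q^3$, then
  Lemma~\ref{lem:cara} gives $K^2+1\le KQ^{17}$ points. Otherwise apply
  Lemma~\ref{lem:groups} with $g=Q^3$ and $\C=\C(\bar\xi_k)$. Since
  $Q\le200(K/k)^2\log K$ and $(K/k)\log K\ge2$, the bound $KQ^{17}$ has
  the required form.
\end{proof}

By exchanging active and inactive rules, Theorem~\ref{thm:orbit} also
holds for $K/2<k<K$, with $K-k$ in place of $k$ in the bound.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  The lower bound is in~\eqref{eq:lower}. Assume $L+U\le K$. By
  Lemma~\ref{lem:cara} we may also assume $K\ge8$.

  \emph{Wide margins.} Put $a=K-2L$ and $b=2U-K$, so that
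  $1\le b\le a\le K$ and $ab\ge K$. If $b=1$, then $a=K$, and there is
  an optimal mixture of the one-point design $\bar\xi_0$ and
  $\bar\xi_{(K+1)/2}$. If $b\ge2$, let $m$ be the least integer with
  $m\ge K/2$ and $m\equiv K\pmod2$. Replacing $a$ and $b$ by $\min(a,m)$
  and $\min(b,m)$ gives a subregion that still has wide margins, and
  whose orbits satisfy $K/8\le k\le7K/8$. In both cases it remains to
  apply Theorem~\ref{thm:orbit} to at most three orbits.

  \emph{Narrow margins.} Take $\delta=\min(U/K,1/4)$ in~\eqref{eq:Q}.
  Lemma~\ref{lem:omega} gives $U/K\in[\delta,1-\delta]$. Since
  $1/\delta\le4K/B$, it suffices to show $n^*\le KQ^{O(1)}$. This
  follows from Lemma~\ref{lem:cara} if $K<2Q^3$. It follows from
  Theorem~\ref{thm:orbit} if $L=0$ or $L\ge K/(4Q)$.

  So let $K\ge2Q^3$ and $1\le L<K/(4Q)$. Let $g$ be the least power of
  $Q$ with $g\ge\max(2L,Q^3)$. Then $g\le K/2$. Form groups as in
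  Lemma~\ref{lem:groups}, and let $\xi_L$ be the corresponding group
  design. Each group satisfies $2\le|G|/L\le2Q^3$. Applying
  Theorem~\ref{thm:orbit} inside each group shows that $\xi_L$ is
  equivalent to a design on $\Orb_L$ with
  $\sum_G|G|Q^{O(1)}=KQ^{O(1)}$ points.

  Let $\C$ be the right-hand side of~\eqref{eq:comp}. It satisfies (i)
  and (ii) of Lemma~\ref{lem:groups} with $k=U$. Its eigenvalues on
  $\one^\perp$ lie in $[\gamma-\omega L^2/K,\gamma]$, where
  \begin{equation*}
    \gamma=\frac{p_U+\omega p_L}{K(K-1)}\ge\frac\delta2\,.
  \end{equation*}
  We have $p_L\le K^2/(4Q)\le p_U/2$, so $\omega\le4/K$ by
  Lemma~\ref{lem:omega}. Hence
  $\omega L^2/K\le1/(4Q^2)\le\gamma/2$, which proves (iii).
  Lemma~\ref{lem:groups} now provides a design $\xi_U$ with at most
  $KQ^{17}$ points for which $w_L\xi_L+w_U\xi_U$ is $D$-optimal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
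  The lower bound is in~\eqref{eq:lower}. Assume that $L+U\le K$ and
  that $K$ is large. Then $U=B<K/2$, so the margins are narrow. Since
  $p_U-p_L=(U-L)(K-L-U)\ge K/2$, Lemma~\ref{lem:omega} gives
  $\omega\le4U/K$.

  We use the classical device of truncating a transversal design. By
  \citet{BHP}, the interval $[x-x^{0.525},x]$ contains a prime for all
  large $x$. Consider a set of $m>K^{1/2}$ rules, so that
  $U\le m^{0.1}$, and let $q$ be such a prime for $x=(m-m^{0.6})/U$. As
  $Ux^{0.525}\le m^{0.6}$, we have
  \begin{equation*}
    m=Uq+d\,,\qquad m^{0.6}\le d\le2m^{0.6}\,,\qquad q\ge m^{0.9}/3\,.
  \end{equation*}
  Identify the rules with $U$ vertical lines of the affine plane
  $\mathbb F_q^2$ together with $d$ points of a further vertical line.
  Call these $U+1$ sets \emph{columns}. Any two rules in different
  columns lie on exactly one of the $q^2$ non-vertical lines. Of these
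  lines, $dq$ contain $U+1$ rules and the others contain $U$.

  Give mass $1$ to each line with $U$ rules. Replace each line with
  $U+1$ rules by its subsets of size $U$, each with mass $1/(U-1)$.
  Every pair from different columns is now covered with total mass $1$,
  and no pair within a column is covered. There are at least
  $\binom U2q^2$ pairs of the first kind, and we have used
  $q^2+Udq=(1+O(m^{-0.2}))q^2$ items.

  Start with all $K$ rules, and repeat this construction inside every
  column with more than $K^{1/2}$ rules. We arrive at a partition into
  groups with $K^{0.3}\le|G|\le K^{1/2}$, and at a measure $\nu$ on
  $\Orb_U$ that covers each pair from different groups with mass $1$ and
  no other pair. The support of $\nu$ has at most
  $(1+O(K^{-0.1}))\binom K2/\binom U2$ points.

  Let $\xi_L$ be the group design for this partition. It covers a pair
  within $G$ with probability $\pi_G=L(L-1)/(K(|G|-1))$. Put
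  \begin{equation*}
    \pi=\frac{U(U-1)+\omega L(L-1)}{K(K-1)}\,.
  \end{equation*}
  Since $|G|-1\ge4U\ge\omega K$, we have $\omega\pi_G\le\pi$. Define
  $\xi_U$ by adding to $\pi\nu$, for each group $G$, the uniform measure
  on the $U$-subsets of $G$ that covers each pair in $G$ with mass
  $\pi-\omega\pi_G$.

  The masses of the pairs containing a given rule add up to
  $(K-1)\pi-\omega L(L-1)/K=U(U-1)/K$. So each rule is covered with mass
  $U/K$, and $\xi_U$ is a probability measure. The design
  $w_L\xi_L+w_U\xi_U$ has the same mean as $\bar\xi^*$, and both cover
  every pair with probability $w_U\pi$. Hence it is $D$-optimal.

  By Lemma~\ref{lem:cara}, the items lying within single groups can be
  reduced to $\sum_G(|G|^2+1)\le2K^{3/2}$ in number. This is
  $O(K^{-0.4})\binom K2/\binom U2$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
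  (a) Here $w_L=w_U=1/2$. Under an optimal design the number of active
  rules has mean $3$ and variance $1$, so $\Orb_3$ is not used. For a
  pair $e$ of rules, let $\bm z_e$ be its indicator vector and
  $\bm x_e=2\bm z_e-\one$. Let $u_e$ and $v_e$ be the weights of
  $\bm z_e$ and $\one-\bm z_e$, and put $c_e=u_e+v_e-1/15$. Optimality
  means
  \begin{equation*}
    \sum_ec_e\bm x_e\bm x_e^\top=\bm0\qquad\text{and}\qquad
    \sum_e(u_e-v_e)\bm x_e=\bm0\,.
  \end{equation*}
  As $\one^\top\bm x_e=-2$ and $\one^\top\bm z_e=2$, the vectors
  $\bm x_e$ and $\bm z_e$ are linear images of each other, by maps
  independent of $e$. So $\bm x_e$ may be replaced by $\bm z_e$ in both
  equations. The first then says that $u_e+v_e=1/15$ for all $e$. The
  second says that $u_e-v_e$ sums to zero over the five pairs containing
  any given rule.

  Five numbers $\pm1/15$ cannot sum to zero. Thus each rule lies in a
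  pair with $u_e>0$ and $v_e>0$. There are at least three such pairs,
  and hence at least $18$ support points. The design in
  Table~\ref{tab:18} satisfies both conditions.

  (b) The coordinate $z_{K+1}=U-\sum_{j\le K}z_j$ is an affine function
  of $\bm z$. Adding it identifies $\mathcal X$ with the $U$-subsets of
  $K+1$ treatments, and preserves equivalence in both directions. The
  weight $w_L=U/(K+1)$ solves~\eqref{eq:stat}, so $\bar\xi^*$
  corresponds to the uniform design on these subsets. The first claim
  follows by taking rational weights, as for Corollary~\ref{cor:bibd}.
  On $K+1$ support points the determinant is proportional to the product
  of the weights. So optimal weights are equal, and the blocks form a
  symmetric BIBD. The converse is clear.
\end{proof}

\section*{Appendix B: Table}
\begin{table}[ht]
  \centering
  \caption{A $D$-optimal design with $30$ observations on $18$ items for
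    $K=6$, $L=2$ and $U=4$. Each item is listed by its active rules.}
  \label{tab:18}
  \fbox{%
    \begin{tabular}{ccl}
      Orbit & Replications & Items\\
      \hline
      $\Orb_2$ & 2 & 12, 13, 23, 45, 46, 56\\
      $\Orb_2$ & 1 & 14, 25, 36\\
      $\Orb_4$ & 2 & 1246, 1256, 1345, 1356, 2345, 2346\\
      $\Orb_4$ & 1 & 1245, 1346, 2356
    \end{tabular}}
\end{table}

\end{document}
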